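\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Sp}{{\mathbb S}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\va}{{\bm a}}
\newcommand{\vb}{{\bm b}}
\newcommand{\vg}{{\bm g}}
\newcommand{\vh}{{\bm h}}
\newcommand{\vp}{{\bm p}}
\newcommand{\vq}{{\bm q}}
\newcommand{\vt}{{\bm t}}
\newcommand{\vu}{{\bm u}}
\newcommand{\vv}{{\bm v}}
\newcommand{\vw}{{\bm w}}
\newcommand{\vx}{{\bm x}}
\newcommand{\vz}{{\bm z}}
\newcommand{\hS}{{\widehat\Sigma}}
\newcommand{\dist}{{\rm dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
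\numberwithin{equation}{section}

\title[Gauss-Newton from an arbitrary starting point]{Global convergence of the Gauss-Newton method for complex phase retrieval from an arbitrary starting point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the Gauss-Newton method for complex phase retrieval needs no initialization procedure. Fix a signal $\vx\in\C^n$ and any nonzero starting point $\vz_0$, possibly orthogonal to $\vx$. Given $m\gtrsim n\log^2 n$ Gaussian intensities, the minimal-norm Gauss-Newton iteration converges to $\vx$, up to a global phase, with high probability. It uses full steps, with no truncation, regularization or sample splitting. We determine the number of iterations needed for relative accuracy $\epsilon$: up to a term that is bounded in probability, it equals
\[
\Big|\log_2\frac{\norm{\vz_0}}{\norm{\vx}}\Big|+\log_3\frac1\rho+\log_2\log\frac1\epsilon ,
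\]
where $\rho$ is the larger of $m^{-1/2}$ and the correlation between $\vz_0$ and $\vx$. The error obeys a quadratic recursion with a universal constant until it falls below $e^{-m}$. If the step is normalized in the metric defined by the data, the result holds for every covariance of the sampling vectors, with no dependence on its condition number. The proof combines a leave-one-out argument that is uniform over all scalar coefficients of the iteration with a change of measure based on the affine invariance of the method.
\end{abstract}

\keywords{Complex phase retrieval, Gauss-Newton method, Arbitrary initialization, Leave-one-out, Quadratic convergence}
\maketitle

\section{Introduction}

\subsection{Problem setup}
In {\em phase retrieval} one observes the intensities
\begin{equation}\label{eq:setup}
y_j=|\va_j^*\vx|^2,\qquad j=1,\ldots,m,
\end{equation}
of an unknown vector $\vx\in\C^n$ against known vectors $\va_j\in\C^n$, and seeks $\vx$ up to a unimodular factor. We refer to \cite{Shechtman} for the role of this problem in imaging. The standard least squares formulation is
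\begin{equation}\label{eq:loss}
\min_{\vz\in\C^n}\quad f(\vz):=\frac1m\sum_{j=1}^m\big(|\va_j^*\vz|^2-y_j\big)^2,
\end{equation}
and the classical solver for such a program is the Gauss-Newton method. It has no tuning parameter, and in the experiments of \cite{GaoXu,Huang} it reaches high accuracy in very few iterations.

The existing theory is local. Gao and Xu \cite{GaoXu} proved quadratic convergence for real signals, using a spectral-type initializer and fresh samples at each step. Huang \cite{Huang} treated complex signals without resampling. For $m\gtrsim n\log^3n$ Gaussian measurements and the spectral initializer, the relative errors $d_k$ satisfy
\begin{equation}\label{eq:huang}
d_{k+1}\le 2d_k^2+\epsilon_0d_k,\qquad \epsilon_0\asymp (n\log^3m/m)^{1/4}.
\end{equation}
In both papers, a separate algorithm first finds a small neighborhood of $\vx$. Outside that neighborhood a full Gauss-Newton step may increase $f$, so the known landscape theorems for \eqref{eq:loss} do not apply to it. This leads to our question: {\em Does the Gauss-Newton method solve phase retrieval by itself, from a starting point that carries no information about the signal, and how many iterations does it take?}

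\subsection{Related work}
Guarantees for \eqref{eq:setup} were obtained for convex relaxations \cite{CSV} and for spectrally initialized nonconvex methods \cite{WF,TWF,MWCC}. Among higher-order methods, the Levenberg-Marquardt algorithm was analyzed in \cite{MLW}, and the prox-linear method for the $\ell_1$ loss converges quadratically from a suitable initializer \cite{DR}. Huang and Wang \cite{HW} recently studied spectrally initialized Gauss-Newton for coded diffraction patterns. With fixed data they obtain a linear phase, followed by a quadratic recursion whose constant is of order $\sqrt n$.

Less is known without a designed initializer. The loss \eqref{eq:loss} has a benign landscape \cite{SQW,CHLW2}. Sun, Qu and Wright \cite{SQW} deduced that, for $m\gtrsim n\log^3n$, a trust-region method using negative curvature succeeds from an arbitrary start in polynomially many iterations. The result closest to ours is due to Chen, Chi, Fan and Ma \cite{CCFM}. For real data and $m\gtrsim n\log^{13}m$, they show that randomly initialized gradient descent needs $O(\log n+\log(1/\epsilon))$ iterations. Their proof uses the fact that the initial correlation, of order $n^{-1/2}$, dominates the sampling error. Randomly initialized alternating minimization is known to succeed with $m\gtrsim n^{3/2}$ up to logarithms \cite{Zhang}. A linear number of samples suffices for random starts with other losses \cite{CHLW1}, and for reaching any fixed accuracy by approximate message passing \cite{CSX}. With fresh samples at each step, there are sharp global analyses \cite{CPT}, and online stochastic gradient descent succeeds from an arbitrary start \cite{TV}. We know of no global result for the Gauss-Newton iteration applied to \eqref{eq:loss}.

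Our proof builds on several known ideas. Leave-one-out arguments \cite{ElKaroui} were developed for nonconvex iterations in \cite{MWCC,CCFM} and for the Gauss-Newton method in \cite{Huang}. Invariant cones and stable manifolds are classical \cite{Shub}, and the set of points that linger near a saddle was bounded by comparing two trajectories in \cite{Jin}. That fluctuations of the data can break the initial symmetry was shown for message passing, by a different method, in \cite{LFW,CSX}.

\subsection{Our contributions}
We show that the iteration of \cite{Huang} converges with high probability from any fixed $\vz_0\ne\bm0$ once $m\gtrsim n\log^2n$, and we give matching upper and lower bounds on its running time. Thus the spectral step can be dropped, with fewer samples than the local theory required. Moreover, the coefficient $\epsilon_0$ in \eqref{eq:huang} is replaced by $e^{-m}$. When $\norm{\vz_0}\asymp\norm{\vx}$, a random start needs $\frac12\log_3n+\log_2\log(1/\epsilon)+O(1)$ iterations, and a start orthogonal to the signal needs $\frac12\log_3m+\log_2\log(1/\epsilon)+O(1)$.

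Two obstacles have to be overcome. First, the iteration is unstable near $\vx^\perp$, so a trajectory separates exponentially fast from its leave-one-out copy. We avoid this comparison. The instability affects only a few scalars per step, and we prove incoherence simultaneously for all possible values of these scalars. Second, a deterministic start has no randomness that would keep it away from the stable manifold of the saddles. Here we use a property special to Newton-type methods: shearing the sampling vectors is equivalent to moving the starting point, while a shear of size $m^{-1/2}$ changes the law of the data only mildly.

\subsection{Notations}
A standard complex Gaussian vector has independent real and imaginary parts with law $\mathcal N(0,I_n/2)$. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm in a space of fixed dimension. We set
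\[
\dist(\vz,\vx)=\min_{\phi\in\R}\norm{\vz-e^{i\phi}\vx},\qquad \hS=\frac1m\sum_{j=1}^m\va_j\va_j^*,\qquad L=\log m .
\]
The letters $C,c$ denote positive universal constants that may change between occurrences. The symbols $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

\subsection{Organization}
Section 2 describes the algorithm and gives an exact formula for one step. Section 3 states the main results. Section 4 proves them from a sequence of lemmas, and Section 5 lists open questions. The longer proofs are in Appendix A, and the standard inequalities that we use are in Appendix B.

\section{The Gauss-Newton Method}

Linearizing the residuals of \eqref{eq:loss} at $\vz$ gives the real-linear least squares problem
\begin{equation}\label{eq:sub}
\min_{\vp\in\C^n}\quad\sum_{j=1}^m\Big(|\va_j^*\vz|^2-y_j+2\Re\big(\overline{\va_j^*\vz}\;\va_j^*\vp\big)\Big)^2 .
\end{equation}
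Adding a real multiple of $i\vz$ to $\vp$ does not change the objective. To select one solution, we fix a positive definite matrix $G$ and minimize $\vp^*G\vp$. The choice $G=I$ gives the minimal-norm method of \cite{GaoXu,Huang}. We also consider $G=\hS$, which measures the step by $\sum_j|\va_j^*\vp|^2$.

\begin{algorithm}[H]
\caption{Gauss-Newton from an arbitrary starting point}\label{al:1}
\begin{algorithmic}
\Require The vectors $\va_j$, the intensities $y_j$, any $\vz_0\neq\bm0$, and the matrix $G$.
\For{$k=0,1,2,\ldots$}
\State Among the solutions of \eqref{eq:sub} at $\vz=\vz_k$, let $\vp_k$ minimize $\vp^*G\vp$.
\State Set $\vz_{k+1}=\vz_k+\vp_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

The update commutes with multiplication by unimodular scalars. It also has the affine invariance familiar from Newton's method \cite{Deuflhard}.

\begin{lemma}\label{le:affine}
Let $S$ be invertible, and let $\vz_k$ be the iterates for the input $(S^*\va_j,\,y_j,\,\vz_0,\,S^*GS)$. Then $S\vz_k$ are the iterates for the input $(\va_j,\,y_j,\,S\vz_0,\,G)$.
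\end{lemma}
\begin{proof}
Substitute $S\vz$ and $S\vp$ for $\vz$ and $\vp$ in \eqref{eq:sub} and in $\vp^*G\vp$.
\end{proof}

We next separate the deterministic and random parts of a step. Suppose that $\norm{\vx}=1$. Let $P=I-\vx\vx^*$, let $\Sp$ be the unit sphere of $\vx^\perp=\{\vv:\vx^*\vv=0\}$, and let $\Gamma=\{(\gamma,s)\in\C\times[0,1]:|\gamma|^2+s^2=1\}$. Every $\vz\ne\bm0$ can be written as
\begin{equation}\label{eq:coord}
\vz=r(\gamma\vx+s\vv),\qquad r>0,\quad \pi=(\gamma,s)\in\Gamma,\quad \vv\in\Sp .
\end{equation}
We associate with these coordinates the quantities
\begin{equation}\label{eq:uw}
\vu=\gamma\vx+s\vv,\qquad \vw=s\vx-\bar\gamma\vv,\qquad \zeta=\gamma/s,\qquad \Lambda=2r^2+1-3|\gamma|^2 ,
\end{equation}
with $|\zeta|=\infty$ if $s=0$. The pair $\vu,\vw$ is an orthonormal basis of ${\rm span}(\vx,\vv)$, and $\vx=\bar\gamma\vu+s\vw$. Note also that $\Lambda=2(r^2-1)+3s^2\ge-2$.

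\begin{lemma}\label{le:formula}
Suppose that the problem
\begin{equation}\label{eq:hprob}
\min_{\Im(\vu^*\vh)=0}\quad\sum_{j=1}^m\Big(\Re\big(\overline{\va_j^*\vu}\;\va_j^*\vh\big)-|\va_j^*\vw|^2+\tfrac12|\va_j^*\vu|^2\Big)^2
\end{equation}
has a unique solution $\vh$. Then the Gauss-Newton update $\vz^+$ of $\vz$ satisfies
\begin{equation}\label{eq:step}
\begin{split}
4r\,\vz^+&=(2r^2+2-s^2+i\vartheta)\vu+4\gamma s\vw+2s^2\vh\\
&=(\Lambda+i\vartheta)\vu+4\gamma\vx+2s^2\vh,
\end{split}
\end{equation}
where
\begin{equation}\label{eq:theta}
\vartheta=-\frac{\Im\big(\vu^*(G-I)(4\gamma s\vw+2s^2\vh)\big)}{\vu^*G\vu}.
\end{equation}
\end{lemma}
\begin{proof}
Write $u_j=\va_j^*\vu$, and similarly for other vectors. Put $\vp=(\vq-\vz)/2$ and $r\vq=(|\gamma|^2+s^2/2)\vu+2\gamma s\vw+\vg$. Since $y_j=|\bar\gamma u_j+sw_j|^2$, the $j$th residual in \eqref{eq:sub} equals
\[
\Re(\bar u_j\,rq_j)-y_j=\Re(\bar u_jg_j)-s^2\big(|w_j|^2-\tfrac12|u_j|^2\big).
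\]
By uniqueness in \eqref{eq:hprob}, the map $\vg\mapsto(\Re(\bar u_jg_j))_j$ has kernel $i\R\vu$. So the minimizers are the vectors $\vg\in s^2\vh+i\R\vu$. As $\vz^+=(\vz+\vq)/2$, this gives \eqref{eq:step} for some real $\vartheta$. Minimality of $\vp^*G\vp$ means that $\Im(\vu^*G\vp)=0$. This is \eqref{eq:theta}, because $\vu^*\vw=0$ and $\Im(\vu^*\vh)=0$.
\end{proof}

The fluctuation $\vh$ depends only on the orthonormal pair $(\vu,\vw)$. A single estimate for $\vh$ will therefore serve at every scale, both near $\vx^\perp$ and near the solution.

\section{Main results}

For nonzero $\vx,\vz_0\in\C^n$, define
\begin{equation}\label{eq:T0}
\rho=\max\Big\{\frac{|\vx^*\vz_0|}{\norm{\vx}\norm{\vz_0}},\ \frac1{\sqrt m}\Big\},\qquad
T_0=\Big|\log_2\frac{\norm{\vz_0}}{\norm{\vx}}\Big|+\log_3\frac1\rho .
\end{equation}
Let $d_k=\dist(\vz_k,\vx)/\norm{\vx}$, and let $T(\epsilon)$ be the first $k$ with $d_k\le\epsilon$.

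\begin{theorem}\label{th:main}
There are universal constants $C_0,C,c_0,c_1>0$ with the following property. Let $n\ge2$ and $C_0n\log^2n\le m\le e^{c_0n}$. Fix arbitrary nonzero vectors $\vx,\vz_0\in\C^n$, let $\va_1,\ldots,\va_m$ be independent standard complex Gaussian vectors, and run Algorithm \ref{al:1} with $G=I$ or $G=\hS$. Then, for each $1\le t\le10\log_3m$, the following statements hold with probability at least $1-C3^{-t}$.
\begin{itemize}
\item[(i)] For all $k\ge T_0+2t+C$,
\[
d_k\le\exp\big(-2^{\,k-T_0-2t-C}\big).
\]
\item[(ii)] For all $k\ge1$,
\[
d_{k+1}\le Cd_k^2+e^{-m}d_k,
\]
and $C$ can be replaced by $1$ when $d_k\le c_1$.
\item[(iii)] If $d_0\ge1/2$, then for all $e^{-m}\le\epsilon\le c_1$,
\[
\Big|T(\epsilon)-T_0-\log_2\log\frac1\epsilon\Big|\le2t+C .
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:cov}
Let $\Sigma$ be any positive definite matrix, and let $\va_j=\Sigma^{1/2}\vb_j$, where the $\vb_j$ are independent standard complex Gaussian vectors. Run Algorithm \ref{al:1} with $G=\hS$. Then Theorem \ref{th:main} holds with the same constants, provided that $\rho$, $T_0$ and $d_k$ are computed from $\Sigma^{1/2}\vx$ and $\Sigma^{1/2}\vz_k$.
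\end{theorem}

\begin{remark}
Take $t=10\log_3m$. Whenever $\norm{\vz_0}/\norm{\vx}$ lies between two fixed powers of $m$, the method reaches every accuracy $\epsilon$ within $O(\log m+\log\log(1/\epsilon))$ iterations, with probability $1-O(m^{-10})$. By conditioning, $\vz_0$ may be any nonzero random vector independent of the data. For a uniformly random direction, $\rho\asymp n^{-1/2}$ in probability.
\end{remark}

\begin{remark}
By (ii), $d_{k+1}\le(C+1)d_k^2$ for all $k\ge1$ with $d_k\ge e^{-m}$. The constant is independent of the dimension, and no limit $m/n\to\infty$ is taken.
\end{remark}

\begin{remark}
The starting point must be fixed before the data are drawn. Indeed, let $\vu$ minimize $\sum_jy_j|\va_j^*\vu|^2/(\sum_j|\va_j^*\vu|^4)^{1/2}$ over the unit sphere. The minimizer of $f$ on the ray through $\vu$ is a nonzero critical point of $f$ that does not solve \eqref{eq:setup}, and it is a fixed point of Algorithm \ref{al:1}.
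\end{remark}

\section{Convergence analysis}

By homogeneity we take $\norm{\vx}=1$. We fix coordinates $(r_0,\pi_0,\vv_0)$ of $\vz_0$ as in \eqref{eq:coord}, and we put $R=C_R\sqrt L$ for a large universal constant $C_R$. The constants $C_0$ and $c_0$ are chosen after all others. We may therefore assume that $n$ is large, that $L\sqrt{n/m}$ and $R^2\sqrt{n/m}$ are as small as we wish, and that each failure probability of the form $e^{-cn}$ is at most $m^{-30}$.

\subsection{Truncating the fluctuation}
We first build a globally Lipschitz substitute for the solution of \eqref{eq:hprob}. It is used only in the proof. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $\vt\in\C^3$ and $Z\in\C^{n\times3}$, define
\begin{gather*}
F(\vt)=t_1\big(|t_2|^2-\tfrac12|t_1|^2-\Re(\bar t_1t_3)\big),\qquad F_R(\vt)=\chi(|\vt|/R)F(\vt),\\
N(Z)=\frac1m\sum_{j=1}^m\va_jF_R(\va_j^*Z)-\E\big[\va F(\va^*Z)\big],
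\end{gather*}
where $\va$ is standard complex Gaussian. Note that $N(0)=\bm0$.

\begin{lemma}\label{le:conc}
There is an event $\cE_1$ of probability $1-O(m^{-30})$ on which $N$ is $O(\sqrt{n/m})$-Lipschitz on $\{\norm{Z}_F\le2\}$, and
\[
\norm{\hS-I}\lesssim\sqrt{n/m},\qquad\max_j\norm{\va_j}^2\lesssim n,\qquad\max_j|\va_j^*\vx|\le R/2 .
\]
The implied constants do not depend on $C_R$. The event is invariant under $\va_j\mapsto U\va_j$ for every unitary $U$ with $U\vx=\vx$.
\end{lemma}
\begin{proof}
See Section \ref{pf:conc}.
\end{proof}

Put $\delta=C_1\sqrt{n/m}$, where $C_1\ge3$ is a large universal constant independent of $C_R$. In particular, $\norm{\hS-I}\le\delta$ on $\cE_1$, and $\delta L$ is as small as we wish.

\begin{lemma}\label{le:H}
On $\cE_1$, for each $(\pi,\vv)\in\Gamma\times\Sp$ and $\vu,\vw$ as in \eqref{eq:uw}, the equation
\begin{equation}\label{eq:fix}
\vh=\big(2I-\tfrac32\vu\vu^*\big)N(\vu,\vw,\vh)
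\end{equation}
has a unique solution $H(\pi,\vv)$ in the unit ball. It satisfies
\[
\norm{H(\pi,\vv)}\le\delta,\qquad\norm{H(\pi,\vv)-H(\pi',\vv')}\le\delta\big(|\pi-\pi'|+\norm{\vv-\vv'}\big).
\]
Call $(\pi,\vv)$ {\em incoherent} if $|\va_j^*\vv|\le R/2$ and $|\va_j^*H(\pi,\vv)|\le R/2$ for all $j$. In that case $H(\pi,\vv)$ is the unique solution of \eqref{eq:hprob}.
\end{lemma}
\begin{proof}
The right side of \eqref{eq:fix} has norm $O(\sqrt{n/m})$ and is $O(\sqrt{n/m})$-Lipschitz in $(\pi,\vv,\vh)$. The contraction principle gives the first assertions. For orthonormal $\vu,\vw$, Wick's formula gives
\[
\E\big[\va F(\va^*\vu,\va^*\vw,\va^*\vh)\big]=-\tfrac12\big(\vh+\vu\,\vu^*\vh+2\vu\,\vh^*\vu\big).
\]
Since $(2I-\frac32\vu\vu^*)^{-1}=\frac12(I+3\vu\vu^*)$, equation \eqref{eq:fix} is equivalent to
\[
\frac1m\sum_j\va_jF_R(\va_j^*\vu,\va_j^*\vw,\va_j^*\vh)=2i\,\Im(\vu^*\vh)\,\vu .
\]
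Multiply by $\vu^*$. The left side becomes real, because $\bar t_1F_R(\vt)$ is real. Hence \eqref{eq:fix} holds if and only if both sides of the last display vanish.

At an incoherent pair, the arguments of $F_R$ have norm at most $\sqrt3R/2<R$. Near $\vh=H(\pi,\vv)$, the two vanishing conditions are therefore the normal equations and the constraint of \eqref{eq:hprob}. So $H(\pi,\vv)$ is an isolated solution of \eqref{eq:hprob}. The solution set is an affine space, so it is the only one.
\end{proof}

\subsection{Error contraction}
If $\norm{\vh}\le\delta$ and $\norm{G-I}\le\delta$, then \eqref{eq:theta} gives $|\vartheta|\le5\delta s$. The next lemma uses only these bounds. We write $d=\dist(\vz,\vx)$ and mark the quantities belonging to $\vz^+$ with a plus sign.

\begin{lemma}\label{le:one}
Let $\vz^+$ be given by \eqref{eq:step}, where $\norm{\vh}\le\delta$ and $|\vartheta|\le5\delta s$. There is a universal $c_1\in(0,1/3]$ such that the following statements hold.
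\begin{itemize}
\item[(a)] $\frac r2+\frac2{9r}\le r^+\le\frac r2+\frac1r$, so that $r^+\ge\frac23$. If $r\ge\frac23$, then $|r^+-1|\le\frac12|r-1|+3s$.
\item[(b)] $\Lambda^+\gtrsim(r^+)^2s^+$ and $d^+\gtrsim\min\{1,d^2\}$.
\item[(c)] If $|\zeta|\ge\sqrt\delta$, then $|\zeta^+|\ge\frac{\Lambda+3}{|\Lambda|+1}|\zeta|$.
\item[(d)] If $d\le c_1$, then $d^+\le d^2$. If $r\ge\frac23$, then $d^+\lesssim d^2$.
\end{itemize}
\end{lemma}
\begin{proof}
See Section \ref{pf:one}.
\end{proof}

Very close to the solution, incoherence is no longer needed.

\begin{lemma}\label{le:tail}
On $\cE_1$, if $\norm{G-I}\le\delta$ and $d\le e^{-2m}$, then the Gauss-Newton update satisfies $d^+\lesssim nd^2$.
\end{lemma}
\begin{proof}
See Section \ref{pf:tail}.
\end{proof}

\subsection{Establishing the incoherence condition}\label{sec:inc}
Define the deterministic quantities
\begin{gather*}
k_0=1+\big\lceil|\log_2r_0|\big\rceil,\qquad K=k_0+\lceil20L\rceil,\\
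\omega_0=\min\{1,1/r_0\},\qquad\omega_k=\min\{1,2^{k-k_0}\}\quad(k\ge1).
\end{gather*}
Then $\sum_{k<k_0}\omega_k\lesssim1$ and $\sum_{k<K}\omega_k\lesssim L$, however large $k_0$ is. Consider any sequence of steps as in Lemma \ref{le:one} whose initial norm lies in $[r_0/2,2r_0]$. Part (a) gives $r_1\asymp2^{k_0}$ and $\max\{r_k/2,2/3\}\le r_{k+1}\le r_k/2+3/2$ for $k\ge1$. Consequently
\begin{equation}\label{eq:romega}
1+r_k^2\asymp\omega_k^{-2}\qquad\text{for all }k\ge0 .
\end{equation}

Suppose that $s>0$ and $\Lambda>0$. After discarding the global phase of $\Lambda+i\vartheta$, formula \eqref{eq:step} becomes
\begin{equation}\label{eq:model}
\begin{gathered}
\vv^+=\frac{\vv+\eta P\vh}{\nu},\qquad
\zeta^+=\frac1\nu\Big[\Big(1+\frac4{\Lambda+i\vartheta}\Big)\zeta+\eta\,\vx^*\vh\Big],\qquad r^+=\norm{\vz^+},\\
\text{where}\qquad\eta=\frac{2s}{\Lambda+i\vartheta},\qquad\nu=\norm{\vv+\eta P\vh}.
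\end{gathered}
\end{equation}
If $s=0$, we take $\eta=0$ and $\vv^+=\vv$. By Lemma \ref{le:one}(a),(b) and \eqref{eq:romega}, there is a universal $C_2$ such that
\begin{equation}\label{eq:eta}
|\eta_k|\le C_2\omega_k^2\qquad\text{for all }k\ge1 .
\end{equation}
This also holds for $k=0$ if the starting point has $|\zeta|\le1/2$, since then $\Lambda\ge2r^2+2/5$.

We now allow the scalars $\pi$ and $\eta$ to take all admissible values. Let $\cV_0$ be the set of unit vectors in the complex span of $\vv_0$ and $PH(\pi_0,\vv_0)$, and put
\[
\cV_{k+1}=\Big\{\frac{\vv+\eta PH(\pi,\vv)}{\norm{\vv+\eta PH(\pi,\vv)}}:\ \vv\in\cV_k,\ \pi\in\Gamma,\ \eta\in\C,\ |\eta|\le C_2\omega_k^2\Big\}.
\]
These sets increase with $k$. For fixed $(\pi,\eta)$, the map in this definition is $(1+3\delta|\eta|)$-Lipschitz in $\vv$. The instability of the iteration has disappeared, and a leave-one-out comparison becomes possible.

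\begin{lemma}\label{le:inc}
There is an event $\cE\subset\cE_1$ of probability $1-O(m^{-25})$ on which every pair in $\Gamma\times\cV_K$ is incoherent.
\end{lemma}
\begin{proof}
See Section \ref{pf:inc}.
\end{proof}

\begin{lemma}\label{le:true}
On $\cE$, let $G$ be any Hermitian matrix with $\norm{G-I}\le\delta$. Up to global phases, the first $K$ steps of Algorithm \ref{al:1} from $\vz_0$ are given by \eqref{eq:step} and \eqref{eq:theta} with $\vh=H(\pi_k,\vv_k)$. The same holds from every starting point with $\vv=\vv_0$, $|\zeta|\le1/2$ and $r\in[r_0/2,2r_0]$.
\end{lemma}
\begin{proof}
We show by induction that $\vv_k\in\cV_k$. If this holds for some $k<K$, then Lemmas \ref{le:inc}, \ref{le:H} and \ref{le:formula} show that the $k$th step has the stated form. Then \eqref{eq:model} and \eqref{eq:eta} give $\vv_{k+1}\in\cV_{k+1}$. The only case not covered by \eqref{eq:eta} is the first step from $\vz_0$ when $|\zeta_0|>1/2$. There $P\vz_1$ lies in the span of $\vv_0$ and $PH(\pi_0,\vv_0)$, so we can take $\vv_1\in\cV_0$.
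\end{proof}

\subsection{Leaving the uninformative region}
On $\cE_1$, we call a sequence $(\zeta_k,r_k,\vv_k)$ a {\em model orbit} if it follows \eqref{eq:model} with $\vh=H(\pi,\vv)$, where $\pi=(\zeta,1)/\sqrt{1+|\zeta|^2}$, and with $\vartheta$ given by \eqref{eq:theta} for a fixed $G$. We require that $\norm{G-I}\le\delta$ and that the initial norm lies in $[r_0/2,2r_0]$. The initial $\vv$ is arbitrary, and the orbit is continued as long as $|\zeta_k|\le1/2$. For two model orbits, put
\[
\Delta_k=|\zeta_k-\zeta_k'|,\qquad D_k=|\log(r_k/r_k')|+\norm{\vv_k-\vv_k'}+\norm{G-G'}.
\]

\begin{lemma}\label{le:band}
There are universal constants $c_*\in(0,1/4]$ and $C_3$ such that the following statements hold on $\cE_1$.
\begin{itemize}
\item[(a)] Let $k\le K$. If two model orbits satisfy $D_0\le4\Delta_0$ and $|\zeta_i|,|\zeta_i'|\le2c_*$ for all $i<k$, then $\Delta_k\asymp3^{(k-k_0)_+}\Delta_0$.
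\item[(b)] Fix $G$. For each $\vv\in\Sp$ there is exactly one $\zeta_*(\vv)\in\C$ such that the model orbit of $(\zeta_*(\vv),r_0,\vv)$ satisfies $|\zeta_k|\le C_3\delta$ for all $k\ge0$. The function $\zeta_*$ is odd and $O(\delta)$-Lipschitz.
\end{itemize}
\end{lemma}
\begin{proof}
See Section \ref{pf:band}.
\end{proof}

The graph of $\zeta_*$ consists of starting points that never escape. The next lemma rests on the fact that $\zeta_*(\vv_0)$ has size at most about $m^{-1/2}$, yet is unlikely to be much closer than $m^{-1/2}$ to any prescribed value. Let
\[
\tau=\inf\{k\ge0:\ |\vx^*\vz_k|>c_*\norm{P\vz_k}\}
\]
be the exit time of Algorithm \ref{al:1}, run with $G=I$ or $G=\hS$.

\begin{lemma}\label{le:exit}
For $1\le t\le10\log_3m$, with probability $1-O(3^{-t})$ the event $\cE$ holds and
\[
\log_3(1/\rho)-t-C\le(\tau-k_0)_+\le\log_3(1/\rho)+2t+C .
\]
\end{lemma}
\begin{proof}
If $|\zeta_0|>c_*$, then $\tau=0$ and $\rho\gtrsim1$, so the bounds are trivial. Assume that $|\zeta_0|\le c_*$. In particular, $|\zeta_0|\asymp|\gamma_0|$.

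1. {\em An upper bound valid for every start.} We claim that
\begin{equation}\label{eq:anti}
\PP(\tau>k)\lesssim\sqrt m\,3^{k_0-k}+m^{-12}\qquad\text{for }k_0\le k\le K .
\end{equation}
For $\xi$ in the disc $\mathbb D=\{\xi\in\C:|\xi|\le m^{-1/2}\}$, define
\[
S_\xi=I+\xi\,\vx\vv_0^*,\qquad\va_j^\xi=S_\xi^*\va_j=\va_j+\bar\xi(\vx^*\va_j)\vv_0 .
\]
Since $S_\xi\vx=\vx$, the vectors $\va_j^\xi$ produce the same intensities $y_j$. Let $\vz_i^\xi$ and $\tau^\xi$ be the iterates from $\vz_0$ and the exit time for these sheared data. By Lemma \ref{le:affine}, $S_\xi\vz_i^\xi$ are the iterates for the original data, started at $S_\xi\vz_0$, with a matrix $G_\xi$. If $G=\hS$, then $G_\xi=\hS$. If $G=I$, then
\[
G_\xi=(S_\xi^{-1})^*S_\xi^{-1}=I-\xi\vx\vv_0^*-\bar\xi\vv_0\vx^*+|\xi|^2\vv_0\vv_0^* .
\]
In both cases, on $\cE$, we have $\norm{G_\xi-I}\le\delta$ and $\norm{G_\xi-G_{\xi'}}\le3|\xi-\xi'|$.

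The point $S_\xi\vz_0$ has coordinates $\zeta=\zeta_0+\xi$, $\vv=\vv_0$ and $r=\norm{P\vz_0}\sqrt{1+|\zeta|^2}$. By Lemma \ref{le:true}, on $\cE$ all these runs follow model orbits. Any two of them satisfy $\Delta_0=|\xi-\xi'|$ and $D_0\le4\Delta_0$. If $\tau^\xi>k$, then $S_\xi\vz^\xi_i$ has $|\zeta|\le c_*+|\xi|\le2c_*$ for all $i\le k$, because $PS_\xi=P$. Lemma \ref{le:band}(a) now shows that, on $\cE$, the set $\{\xi\in\mathbb D:\tau^\xi>k\}$ has diameter $O(3^{k_0-k})$. It therefore occupies a fraction $O(m9^{k_0-k})$ of the area of $\mathbb D$. By Fubini's theorem, there is a deterministic $\xi\in\mathbb D$ with
\[
\PP(\tau^\xi>k)\lesssim m9^{k_0-k}+m^{-25}.
\]

Let $\mathsf Q$ and $\mathsf Q_\xi$ be the laws of $(\va_j)$ and $(\va_j^\xi)$. The components orthogonal to $\vv_0$ have the same law under both. Given these components, the coordinates along $\vv_0$ form a standard complex Gaussian vector under $\mathsf Q$. Under $\mathsf Q_\xi$ it is shifted by a vector of squared norm $|\xi|^2\sum_jy_j$. The $y_j$ are independent standard exponential variables, so
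\[
\int\Big(\frac{d\mathsf Q}{d\mathsf Q_\xi}\Big)^2d\mathsf Q_\xi=\E\exp\Big(2|\xi|^2\sum_jy_j\Big)=(1-2|\xi|^2)^{-m}\le9 .
\]
The Cauchy-Schwarz inequality gives $\PP(\tau>k)\le3\,\PP(\tau^\xi>k)^{1/2}$, which proves \eqref{eq:anti}. Hence, with probability $1-O(3^{-t})$,
\begin{equation}\label{eq:tauup}
\tau\le k_0+\tfrac12\log_3m+t+1\le K .
\end{equation}

2. {\em The position of the stable manifold.} Let $U$ be unitary with $U\vx=\vx$. Replacing $\va_j$ by $U\va_j$ preserves $\cE_1$ and the law of the data. It replaces $N(Z)$ by $UN(U^*Z)$ and $G$ by $UGU^*$, and therefore $\zeta_*(\vv)$ by $\zeta_*(U^*\vv)$. So, in computing the law of $\zeta_*(\vv_0)$ on $\cE_1$, we may replace $\vv_0$ by an independent uniform vector in $\Sp$. The function $\zeta_*$ is odd and $O(\sqrt{n/m})$-Lipschitz. By Lemma \ref{le:gauss}(iii), there is a universal $C_4\ge1$ such that, with probability $1-O(3^{-t})$,
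\begin{equation}\label{eq:zstar}
|\zeta_*(\vv_0)|\le C_4\sqrt{t/m}.
\end{equation}

3. {\em Conclusion.} Assume $\cE$, \eqref{eq:tauup} and \eqref{eq:zstar}. Compare the run from $\vz_0$ with the model orbit of $(\zeta_*(\vv_0),r_0,\vv_0)$. Here $D_0=0$ and $\Delta_0=|\zeta_0-\zeta_*(\vv_0)|\lesssim\rho\sqrt t$. Since $\Delta_\tau\ge c_*-C_3\delta\ge c_*/2$, Lemma \ref{le:band}(a) gives $3^{(\tau-k_0)_+}\rho\sqrt t\gtrsim1$. This proves the lower bound.

If $|\zeta_0|\ge2C_4\sqrt{t/m}$, then $\Delta_0\gtrsim\rho$. As $\Delta_{\tau-1}\le2c_*$, Lemma \ref{le:band}(a) gives $(\tau-k_0)_+\le\log_3(1/\rho)+C$. Otherwise $\rho\lesssim\sqrt{t/m}$, and the upper bound follows from \eqref{eq:tauup}.
\end{proof}

\subsection{Proofs of Theorems \ref{th:main} and \ref{th:cov}}
\begin{proof}[Proof of Theorem \ref{th:main}]
We work on the event from the proof of Lemma \ref{le:exit}, on which \eqref{eq:tauup} also holds. By Lemma \ref{le:true}, Lemma \ref{le:one} applies to every step $k<K$. Let $k_1=\max\{\tau,k_0\}$. By \eqref{eq:tauup}, $k_1\le k_0+10L$.

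For $k\ge1$ we have $\Lambda_k\ge0$, so the factor in Lemma \ref{le:one}(c) is at least $1$. For $k=0$ it is at least $1/3$. Thus $|\zeta_{k_1}|\ge c_*/3$. For $k\ge k_1$, \eqref{eq:romega} gives $r_k\lesssim1$, so the factor is at least $1+c$. Hence $s_k\le1/|\zeta_k|$ decays geometrically from time $k_1$ on, and so does $|r_k-1|$, by Lemma \ref{le:one}(a). Since $d_k\le|r_k-1|+\sqrt2s_k$, the time $\kappa=T(c_1)$ satisfies
\begin{equation}\label{eq:kappa}
\kappa\le k_1+O(1)\le T_0+2t+O(1).
\end{equation}

By Lemma \ref{le:one}(d), $d_k\le\exp(-2^{k-\kappa})$ for $\kappa\le k\le K$. As $K-\kappa\ge9L$, this gives $d_K\le e^{-2m}$. From time $K$ on, Lemma \ref{le:tail} gives, by induction,
\[
d_{k+1}\le Cnd_k^2\le e^{-m}d_k,\qquad d_k\le(Cnd_K)^{2^{k-K}}\le d_K^{\,2^{k-K-1}}.
\]
So $d_k\le\exp(-2^{k-\kappa-1})$ for all $k\ge\kappa$. With \eqref{eq:kappa}, this proves (i) and the upper bound in (iii). Statement (ii) follows from Lemma \ref{le:one}(d) for $1\le k<K$, and from the last display for $k\ge K$.

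Now let $d_0\ge1/2$, so that $\kappa\ge1$. Since $d_\kappa\le1/3$, we have $|\zeta_\kappa|\ge2$ and $r_\kappa\le4/3$. The first inequality gives $\kappa\ge\tau$, and the second gives $\kappa\ge k_0-O(1)$ by \eqref{eq:romega}. Lemma \ref{le:exit} then yields $\kappa\ge T_0-t-O(1)$. As $d_{\kappa-1}>c_1$, Lemma \ref{le:one}(b) gives $d_\kappa\gtrsim1$, and then $d_k\ge\exp(-C2^{k-\kappa})$ for $\kappa\le k\le K$. For $e^{-m}\le\epsilon\le c_1$ we have $\kappa\le T(\epsilon)\le K$. Therefore $T(\epsilon)\ge\kappa+\log_2\log(1/\epsilon)-O(1)$, which completes the proof of (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cov}]
By Lemma \ref{le:affine} with $S=\Sigma^{1/2}$, the vectors $\Sigma^{1/2}\vz_k$ are the iterates for the sampling vectors $\vb_j$, the signal $\Sigma^{1/2}\vx$ and the matrix $G=\frac1m\sum_j\vb_j\vb_j^*$. Apply Theorem \ref{th:main}.
\end{proof}

\section{Discussions}
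The three terms in the iteration count correspond to three stages. An oversized iterate is halved at each step. Then the correlation with the signal is tripled at each step, starting from a level of at least about $m^{-1/2}$ that the data supply. Finally the error is squared at each step.

Several questions remain. First, we do not claim that $n\log^2n$ is the optimal sample size. It arises because about $\log n$ perturbations, each of size $\sqrt{n/m}$, must have a small sum. Reaching $n\log n$ or $n$ would require a different control of the direction $\vv_k$. Second, our theorems concern noiseless data, exact solutions of \eqref{eq:sub}, and starting points independent of the data. It would be useful to allow noise and a bounded number of inner iterations. Finally, the shear in Lemma \ref{le:exit} does not preserve coded diffraction patterns, so the global counterpart of \cite{HW} needs another idea.

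\section{Appendix A: Proofs of Technical Results}

\subsection{Proof of Lemma \ref{le:conc}}\label{pf:conc}
We let $\cE_1$ be the event that the four stated bounds hold, with the constants found below. Each of them is invariant under unitaries fixing $\vx$. The bound on $\hS$ is Lemma \ref{le:gauss}(i), and $\PP(\max_j|\va_j^*\vx|>R/2)\le me^{-R^2/4}\le m^{-30}$ for large $C_R$.

Let $q=\lceil n/L\rceil$. There are at most $m^q\le e^{2n}$ index sets of size $q$. By Lemma \ref{le:gauss}(i) and a union bound, with probability $1-O(e^{-n})$,
\begin{equation}\label{eq:sparse}
\Big\|\sum_{j\in J}\va_j\va_j^*\Big\|\le C_5n\qquad\text{whenever }|J|\le q .
\end{equation}
This includes the bound on $\max_j\norm{\va_j}^2$.

It remains to bound the real derivative of $N$. Let $\norm Z_F\le2$, and let $W=(Y,\vg)\in\C^{n\times4}$ with $\norm{Y}_F\le1$ and $\norm\vg\le1$. Then
\[
\Re\big(\vg^*DN(Z)[Y]\big)=\frac1m\sum_j\psi_R(\va_j^*Z,\va_j^*W)-\E\,\psi(\va^*Z,\va^*W),
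\]
where $\psi_R(\vt,\vb)=\Re\big(\bar b_4\,DF_R(\vt)[b_1,b_2,b_3]\big)$, and $\psi$ is defined in the same way from $F$. Put $\varphi(\vt,\vb)=\psi_R(\vt,\vb)\chi(|\vb|/R)$. Since $F$ is a homogeneous cubic,
\[
|\psi_R(\vt,\vb)|\lesssim\min\{|\vt|,R\}^2|\vb|^2,\qquad|\nabla\varphi(\vt,\vb)|\lesssim\min\{|(\vt,\vb)|,R\}^3 .
\]
We replace $\psi$ and $\psi_R$ by $\varphi$, and then bound the resulting centered process.

1. The functions $\psi$ and $\varphi$ agree when $|(\vt,\vb)|\le R$, and both are $O(|(\vt,\vb)|^4)$. By the Gaussian tail bound, their expectations differ by at most $1/m$ when $C_R$ is large.

2. Let $J=\{j:|\va_j^*W|>R\}$. If $|J|\ge q$, then \eqref{eq:sparse}, applied to $q$ elements of $J$, gives $C_R^2n\le qR^2\le2C_5n$. This is false for large $C_R$. So $|J|<q$, and \eqref{eq:sparse} gives
\[
\frac1m\sum_j\big|(\psi_R-\varphi)(\va_j^*Z,\va_j^*W)\big|\lesssim\frac{R^2}m\sum_{j\in J}|\va_j^*W|^2\lesssim\frac{R^2n}m .
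\]

3. For $U\in\C^{n\times7}$ with $\norm U_F\le3$, put $X(U)=\frac1m\sum_j\varphi(\va_j^*U)-\E\varphi(\va^*U)$. With $M=|\va^*U|+|\va^*U'|$, we have
\[
|\varphi(\va^*U)-\varphi(\va^*U')|\lesssim|\va^*(U-U')|\min\{M,R\}^3 .
\]
For integers $p\ge2$ we have $\min\{M,R\}^{3p}\le R^{2(p-2)}M^{p+4}$. The Cauchy-Schwarz inequality and Gaussian moment bounds give
\[
\E|\varphi(\va^*U)-\varphi(\va^*U')|^p\le C^p\,p!\,R^{2(p-2)}\norm{U-U'}_F^p .
\]
By Lemma \ref{le:bern}, with probability at least $1-2e^{-\lambda}$,
\[
|X(U)-X(U')|\lesssim\norm{U-U'}_F\big(\sqrt{\lambda/m}+R^2\lambda/m\big).
\]
Take $(3\cdot2^{-i})$-nets $\mathcal N_i$ of the ball, with $\mathcal N_0=\{0\}$ and $\log|\mathcal N_i|\lesssim ni$. Apply the last bound with $\lambda=Cni$ to all pairs in $\mathcal N_{i-1}\times\mathcal N_i$, for every $i\ge1$. The function $X$ is continuous and $X(0)=0$. Summing along the successive approximations of $U$ therefore gives, with probability $1-O(e^{-n})$,
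\[
\sup_U|X(U)|\lesssim\sum_{i\ge1}2^{-i}\Big(\sqrt{\frac{ni}m}+\frac{R^2ni}m\Big)\lesssim\sqrt{\frac nm}+\frac{R^2n}m .
\]

Since $R^2\sqrt{n/m}\le1$, the three estimates give $\norm{DN(Z)}\lesssim\sqrt{n/m}$ on the convex set $\{\norm Z_F\le2\}$. \qed

\subsection{Proof of Lemma \ref{le:one}}\label{pf:one}
Put $\alpha=|\vx^*\vz^+|$ and $\beta=\norm{P\vz^+}$, so that $(d^+)^2=(\alpha-1)^2+\beta^2$. Since $\Lambda+4\ge2$, we have $|\Lambda+4+i\vartheta|=\Lambda+4+O(\vartheta^2)$. The second form of \eqref{eq:step} therefore gives
\begin{equation}\label{eq:ab}
4r\alpha=(\Lambda+4)|\gamma|+O(\delta s^2),\qquad4r\beta=s|\Lambda|+O(\delta s^2).
\end{equation}

(a) The first form of \eqref{eq:step} gives
\[
2r^2+1-2\delta\le4r\,\Re(\vu^*\vz^+)\le4rr^+\le2r^2+\sqrt8+7\delta ,
\]
which implies the first claim. For $r\ge2/3$ it also gives $\norm{\vz^+-\frac12(r+r^{-1})\vu}\le3s$. Moreover, $0\le\frac12(r+r^{-1})-1=(r-1)^2/(2r)\le\frac12|r-1|$.

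(b) Let
\[
\Xi=2\alpha^2+5\beta^2-2=2\big((r^+)^2-1\big)+3(r^+s^+)^2 .
\]
Insert \eqref{eq:ab}, $|\gamma|^2=1-s^2$ and $2r^2=\Lambda+2-3s^2$. This gives
\[
16r^2\,\Xi=(2+3s^2)\Lambda^2-16s^2\Lambda+16s^2+O\big(\delta s^2(1+|\Lambda|)\big).
\]
The main term is the value at $(\Lambda,s)$ of the quadratic form with matrix
\[
\begin{pmatrix}2+3s^2&-8s\\-8s&16\end{pmatrix}.
\]
Its determinant is $32-16s^2\ge16$ and its trace is at most $21$, so its least eigenvalue is at least $16/21$. The error term is $O(\delta)(\Lambda^2+s^2)$. Hence
\begin{equation}\label{eq:Xi}
16r^2\,\Xi\ge\tfrac12(\Lambda^2+s^2).
\end{equation}
By \eqref{eq:ab}, $4r\beta\le\Lambda^2+s^2$. Together with $r\le2r^+$, this yields $\Xi\ge\beta/(8r)\ge s^+/16$. Now $\Lambda^+=2((r^+)^2-1)+3(s^+)^2$. Thus $\Lambda^+\ge\Xi$ if $r^+\le1$, $\Lambda^+\ge\Xi/4$ if $1\le r^+\le2$, and $\Lambda^+\ge(r^+)^2$ if $r^+\ge2$. This proves the first claim.

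For the second claim we may assume that $d^+\le1$. Then $\Xi\lesssim d^+$ and $r\le2r^+\le4$. Also $d\le|r-1|+\sqrt2s\lesssim|\Lambda|+s$. So \eqref{eq:Xi} gives $d^2\lesssim d^+$.

(c) If $|\gamma|\ge\sqrt\delta\,s$, then \eqref{eq:ab} gives $4r\alpha\ge(\Lambda+3)|\gamma|$ and $4r\beta\le s(|\Lambda|+1)$.

(d) Let $d$ be small, and put $a=r-1$. Then $d^2=a^2+s^2+O(d^3)$, $\Lambda=4a+O(d^2)$, $|\gamma|=1-s^2/2+O(d^4)$, and $(\Lambda+4)/(4r)=1+(2a^2+3s^2)/(4r)$. By \eqref{eq:ab},
\begin{equation}\label{eq:local}
\alpha-1=\frac{a^2}2+\frac{s^2}4+O\big((d+\delta)d^2\big),\qquad\beta=|a|s+O\big((d+\delta)d^2\big).
\end{equation}
Each main term is at most $(a^2+s^2)/2$. So $d^+\le(2^{-1/2}+O(d+\delta))d^2\le d^2$ when $d\le c_1$. If $d>c_1$ and $r\ge2/3$, then (a) gives $d^+\le r^++1\le d/2+3\lesssim d^2$. \qed

\subsection{Proof of Lemma \ref{le:tail}}\label{pf:tail}
Choose the global phase so that $\gamma\ge0$. Then $\norm{\vu-\vx}\lesssim d$. Since $|\va_j^*\vx|\le R/2$, the cutoff in $N$ is inactive near $Z=(\vx,\bm0,\bm0)$. Differentiating $N$ there in its third column and using Lemma \ref{le:conc}, we get, for all $\vg\in\C^n$,
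\[
\frac1m\sum_j\Big(\Re\big(\overline{\va_j^*\vx}\;\va_j^*\vg\big)\Big)^2\ge\tfrac12\Big(\norm\vg^2+|\vx^*\vg|^2+2\Re\big((\vx^*\vg)^2\big)\Big)-O(\delta)\norm\vg^2 .
\]
If $\Im(\vu^*\vg)=0$, then $|\Im(\vx^*\vg)|\lesssim d\norm\vg$, so the right side is at least $\norm\vg^2/3$. Replacing $\vx$ by $\vu$ changes each real part on the left by $O(nd\norm\vg)$. Hence
\[
\frac1m\sum_j\Big(\Re\big(\overline{\va_j^*\vu}\;\va_j^*\vg\big)\Big)^2\ge\tfrac14\norm\vg^2\qquad\text{whenever }\Im(\vu^*\vg)=0 .
\]
So \eqref{eq:hprob} has a unique solution, and $\norm\vh\lesssim\max_j\norm{\va_j}^2\lesssim n$. By \eqref{eq:theta}, $|\vartheta|\lesssim s+ns^2\lesssim s$. Thus \eqref{eq:ab} and \eqref{eq:local} hold with $n$ in place of $\delta$, and $d^+\lesssim nd^2$. \qed

\subsection{Proof of Lemma \ref{le:inc}}\label{pf:inc}
No implied constant in this proof depends on $C_R$.

1. {\em The initial plane.} Let $Q$ be the orthogonal projection onto the complement of ${\rm span}(\vx,\vv_0)={\rm span}(\vu_0,\vw_0)$, and let $H_0=H(\pi_0,\vv_0)$. On $\cE_1$, \eqref{eq:fix} and the Lipschitz bound for $N$ give
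\[
QH_0=2QN(\vu_0,\vw_0,\bm0)+O(n/m)=\frac2m\sum_jF_j\,Q\va_j+O(n/m),
\]
where $F_j=F_R(\va_j^*\vu_0,\va_j^*\vw_0,0)$. The $F_j$ are i.i.d., independent of the vectors $Q\va_j$, and satisfy $\PP(|F_j|\ge1)\ge c$. So $\sum_j|F_j|^2\gtrsim m$ with probability $1-O(e^{-cm})$. Given the $F_j$, the sum $\sum_jF_jQ\va_j$ is $(\sum_j|F_j|^2)^{1/2}$ times a standard complex Gaussian vector of dimension $n-2$. Therefore, with probability $1-O(m^{-30})$,
\begin{equation}\label{eq:good}
\cE_1\text{ holds}\qquad\text{and}\qquad\norm{QH_0}\gtrsim\sqrt{n/m}.
\end{equation}
Put $\vg=QH_0/\norm{QH_0}$. Then $\cV_0=\{b_1\vv_0+b_2\vg:\ b\in\C^2,\ |b|=1\}$.

2. {\em Leave-one-out sequences with prescribed scalars.} Let $\Theta$ be the set of all $\theta=(b,\theta_0,\ldots,\theta_{K-1},\pi)$, where $b\in\C^2$ is a unit vector, $\pi\in\Gamma$, and $\theta_k=(\sigma_k,\lambda_k)\in\Gamma\times\C$ with $|\lambda_k|\le C_2$. This set is deterministic. Define
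\[
\vv_0(\theta)=b_1\vv_0+b_2\vg,\qquad
\vv_{k+1}(\theta)=\frac{\vv_k(\theta)+\omega_k^2\lambda_kPH(\sigma_k,\vv_k(\theta))}{\norm{\vv_k(\theta)+\omega_k^2\lambda_kPH(\sigma_k,\vv_k(\theta))}} .
\]
Let $V(\theta)$ denote either $\vv_K(\theta)$ or $H(\pi,\vv_K(\theta))$. We must show that $|\va_l^*V(\theta)|\le R/2$ for all $l$ and $\theta$.

Replace $\va_l$ by an independent copy $\va_l'$, and mark the resulting objects with the superscript $(l)$. They are independent of $\va_l$. With probability $1-O(m^{-29})$, \eqref{eq:good} holds for the original sample and for all $m$ modified samples. Since $|F_R|\lesssim R^3$, we then have $\norm{N-N^{(l)}}\lesssim\sqrt nR^3/m$ everywhere. The contraction property of \eqref{eq:fix}, together with \eqref{eq:good}, gives
\[
\sup_{\Gamma\times\Sp}\norm{H-H^{(l)}}\lesssim\frac{\sqrt nR^3}m,\qquad\norm{\vg-\vg^{(l)}}\lesssim\frac{R^3}{\sqrt m}.
\]
Normalization is $(1-a)^{-1}$-Lipschitz on vectors of norm at least $1-a$. So the $k$th step of the recursion is $(1+3C_2\delta\omega_k^2)$-Lipschitz in $\vv$, and the product of these constants over $k<K$ is at most $\exp(O(\delta L))\le2$. It follows that
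\[
\sup_\theta\norm{V(\theta)-V^{(l)}(\theta)}\lesssim\frac{R^3}{\sqrt m}+L\frac{\sqrt nR^3}m\lesssim\frac{R^3}{\sqrt m}.
\]
As $\norm{\va_l}\lesssim\sqrt n$ and $R^2\sqrt{n/m}$ is small, we obtain
\begin{equation}\label{eq:loo}
\sup_\theta\big|\va_l^*\big(V(\theta)-V^{(l)}(\theta)\big)\big|\le R/4 .
\end{equation}

3. {\em The supremum over the scalars.} Condition on the $l$th modified sample, and assume that it satisfies \eqref{eq:good}. Changing $\theta_k$ to $\theta_k'$ changes the output of the $k$th step by $O(\delta\omega_k^2|\theta_k-\theta_k'|)$. Hence
\[
\norm{V^{(l)}(\theta)-V^{(l)}(\theta')}\lesssim|b-b'|+|\pi-\pi'|+\delta\sum_{k<K}\omega_k^2|\theta_k-\theta_k'| .
\]
By the Cauchy-Schwarz inequality and $\sum_{k<K}\omega_k^2\lesssim L$, the right side is at most a constant times $\norm{\iota(\theta)-\iota(\theta')}$, where
\[
\iota(\theta)=\big(b,\ \pi,\ (\delta\sqrt L\,\omega_k\theta_k)_{k<K}\big)
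\]
is regarded as a real vector. Each of $b,\pi,\theta_k$ ranges over a bounded set in dimension at most $5$. Apply Lemma \ref{le:SF}, comparing with the inner product of $C\iota(\theta)$ and a standard Gaussian vector. This gives
\[
\E_{\va_l}\sup_\theta\Re\big(\va_l^*V^{(l)}(\theta)\big)\lesssim1+\delta\sqrt L\sum_{k<K}\omega_k\lesssim1+\delta L^{3/2}\lesssim\sqrt L .
\]
The same bound holds for $-\Re$ and $\pm\Im$. Since $\norm{V^{(l)}(\theta)}\le1$, these suprema are $1$-Lipschitz functions of $\va_l$. By Lemma \ref{le:gauss}(ii), with probability $1-O(m^{-30})$,
\[
\sup_\theta|\va_l^*V^{(l)}(\theta)|\le C\sqrt L\le R/4,
\]
provided that $C_R$ is large. Combine this with \eqref{eq:loo}, and take a union bound over $l$ and the two choices of $V$. \qed

\subsection{Proof of Lemma \ref{le:band}}\label{pf:band}
The implied constants below do not depend on $c_*$, once $c_*$ is small.

1. {\em One-step estimates.} Consider two states with $|\zeta|,|\zeta'|\le2c_*$ whose norms satisfy \eqref{eq:romega} with the same $\omega=\omega_k$. Put
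\[
\varrho=\delta+\max\{|\zeta|,|\zeta'|\},\qquad\lambda=\frac1{2r^2+1}\asymp\omega^2,\qquad\mu(r)=1+4\lambda .
\]
We claim that
\begin{subequations}\label{eq:B}
\begin{gather}
|\zeta^+-\mu(r)\zeta|\lesssim\omega^2(\delta+|\zeta|^2),\qquad r^+=\frac{2r^2+1}{4r}\big(1+O(\omega^2\varrho)\big),\label{eq:B1}\\
\big|(\zeta^+-\zeta'^+)-\mu(r)(\zeta-\zeta')\big|\lesssim\omega^2\varrho\,(\Delta+D),\label{eq:B2}\\
D^+\le D+C\omega^2\varrho\,(\Delta+D).\label{eq:B3}
\end{gather}
\end{subequations}

Say that a function of $(\zeta,r,\vv,G)$ belongs to $\cB$ if its values at the two states are $O(1)$ and differ by $O(\Delta+D)$. Let $\cS=\varrho\cB$. Then $\cB\cdot\cS\subset\cS$, and the product of two elements of $\cB$ of size $O(\varrho)$ lies in $\cS$.

The functions $\vu,\vw,\vv,s$ and $(\vu^*G\vu)^{-1}$ lie in $\cB$. So does $\lambda/\omega^2$, because $|d\log\lambda/d\log r|\le2$. The functions $\zeta,\gamma$ and $G-I$ lie in $\cB$ and have size $O(\varrho)$. By Lemma \ref{le:H}, $\vh\in\cS$. Hence $|\gamma|^2\in\cS$ and, by \eqref{eq:theta}, $\vartheta\in\cS$. Since $\Lambda+i\vartheta=\lambda^{-1}-3|\gamma|^2+i\vartheta$, we obtain in turn
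\[
\frac1{\Lambda+i\vartheta}-\lambda,\quad\eta\vh,\quad\frac1\nu-1,\quad\vv^+-\vv,\quad\zeta^+-\mu(r)\zeta\quad\in\ \omega^2\cS .
\]
More precisely, \eqref{eq:model} shows that $\zeta^+-\mu(r)\zeta=O(\omega^2\varrho)\zeta+O(\omega^2\delta)$, which gives the first part of \eqref{eq:B1}. Also $|(\mu(r)-\mu(r'))\zeta'|\lesssim\omega^2\varrho D$, and \eqref{eq:B2} follows.

For the norm, the first form of \eqref{eq:step} reads $4r\lambda\vz^+=\vu+\lambda\vb$, where $\vb=(|\gamma|^2+i\vartheta)\vu+4\gamma s\vw+2s^2\vh$. Both $\Re(\vu^*\vb)$ and $\norm\vb^2$ lie in $\cS$. Thus
\[
\log r^+-\log\frac{2r^2+1}{4r}\in\omega^2\cS .
\]
This gives the second part of \eqref{eq:B1}. The derivative of $\log\frac{2r^2+1}{4r}$ with respect to $\log r$ is $\frac{2r^2-1}{2r^2+1}\in(-1,1)$, so \eqref{eq:B3} follows as well.

2. {\em Proof of {\rm(a)}.} Since $\mu(r_i)-1\asymp\omega_i^2$ and $c_*$ is small, \eqref{eq:B1} gives
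\[
|\zeta_{i+1}|-|\zeta_i|\ge c\,\omega_i^2|\zeta_i|-C\omega_i^2\delta\qquad(i<k).
\]
Sum over $i<k-1$, bound the remaining term $\omega_{k-1}^2|\zeta_{k-1}|$ by $2c_*$, and do the same for the other orbit. This yields
\begin{equation}\label{eq:sum}
\sum_{i<k}\omega_i^2\varrho_i\lesssim c_*+\delta L,
\end{equation}
which is as small as we wish.

Let $M_i=\prod_{j<i}\mu(r_j)$. By \eqref{eq:B2} and \eqref{eq:B3},
\[
\Delta_{i+1}+D_{i+1}\le\mu(r_i)(1+C\omega_i^2\varrho_i)(\Delta_i+D_i).
\]
Hence $\Delta_i+D_i\le2M_i(\Delta_0+D_0)\le10M_i\Delta_0$ for $i\le k$. Divide \eqref{eq:B2} at time $i$ by $M_{i+1}$ and sum over $i<k$. We get
\[
\Big|\frac{\zeta_k-\zeta_k'}{M_k}-(\zeta_0-\zeta_0')\Big|\le C\Delta_0\sum_{i<k}\omega_i^2\varrho_i\le\frac{\Delta_0}2 .
\]
So $\Delta_k\asymp M_k\Delta_0$, and it remains to evaluate $M_k$.

The factors with $i<k_0$ have product $\asymp1$, since $\sum_{i<k_0}\omega_i^2\lesssim1$. For $i\ge k_0$ we have $\omega_i=1$ and $2/3\le r_i\lesssim1$. Put $r_*=1/\sqrt2$. The identity $\frac{2r^2+1}{4r}-r_*=\frac{(r-r_*)^2}{2r}$ and \eqref{eq:B1} give
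\[
|r_{i+1}-r_*|\le\tfrac12|r_i-r_*|+C\varrho_i .
\]
By \eqref{eq:sum}, $\sum_{k_0\le i<k}|r_i-r_*|\lesssim1$. As $\mu(r_*)=3$, we conclude that $M_k\asymp3^{(k-k_0)_+}$.

3. {\em Existence in {\rm(b)}.} Let $B$ be the closed disc $\{|\zeta|\le C_3\delta\}$. If $C_3$ is large, then \eqref{eq:B1} gives
\begin{equation}\label{eq:out}
\Re(\bar\zeta\,\zeta^+)>|\zeta|^2\qquad\text{for }\zeta\in\partial B .
\end{equation}
Fix the initial $\vv$. Modify the dynamics by projecting $\zeta^+$ radially onto $B$ after each step, without changing $r^+$ or $\vv^+$. The bounds \eqref{eq:romega} remain valid.

For each $k$, the modified map $\zeta_0\mapsto\zeta_k$ is continuous from $B$ to $B$. By \eqref{eq:out}, an orbit that reaches $\partial B$ stays on $\partial B$, and its consecutive points there are never antipodal. So the map sends $\partial B$ to itself with degree one, and it must vanish at some point of $B$. The orbit of that point does not meet $\partial B$ up to time $k$, so it has not been modified. Therefore the sets $\{\zeta_0:\zeta_i\in B\text{ for all }i\le k\}$, defined by the unmodified dynamics, are nonempty. They are compact and nested, so they have a common point.

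4. {\em Uniqueness, the Lipschitz bound and oddness.} Take two model orbits, with the same $G$ and the same initial norm $r_0$, that remain in $B$ forever. Along them $\varrho\lesssim\delta$. Let $C_6$ be a large constant, and suppose that $\Delta>C_6\delta D$ at some time. By \eqref{eq:B2} and \eqref{eq:B3},
\begin{align*}
\Delta^+&\ge\big(\mu(r)-C\omega^2(\delta+C_6^{-1})\big)\Delta\ge(1+c\,\omega^2)\Delta,\\
C_6\delta D^+&\le\big(1+C\omega^2\delta(C_6\delta+1)\big)\Delta<(1+c\,\omega^2)\Delta .
\end{align*}
So the inequality $\Delta>C_6\delta D$ persists. Since $\omega_k=1$ for $k\ge k_0$, it follows that $\Delta_k\to\infty$, which is impossible. Hence $\Delta_0\le C_6\delta D_0=C_6\delta\norm{\vv-\vv'}$. This proves uniqueness and the Lipschitz bound.

Finally, $F_R(-t_1,t_2,-t_3)=-F_R(\vt)$, and the same holds for $F$. Replacing $(\zeta,\vv)$ by $(-\zeta,-\vv)$ therefore replaces $(\vu,\vw,\vh,\vartheta)$ by $(-\vu,\vw,-\vh,\vartheta)$, and $(\zeta^+,r^+,\vv^+)$ by $(-\zeta^+,r^+,-\vv^+)$. By uniqueness, $\zeta_*(-\vv)=-\zeta_*(\vv)$. \qed

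\section{Appendix B: Auxiliary Lemmas}

\begin{lemma}[Bernstein's inequality {\cite[Theorem 2.10]{BLM}}]\label{le:bern}
Let $X_1,\ldots,X_m$ be independent real random variables with $\E|X_j|^p\le\frac12p!\,\sigma^2b^{p-2}$ for all integers $p\ge2$. For $\lambda>0$, with probability at least $1-2e^{-\lambda}$,
\[
\Big|\frac1m\sum_{j=1}^m(X_j-\E X_j)\Big|\le\sigma\sqrt{\frac{2\lambda}m}+\frac{b\lambda}m .
\]
\end{lemma}

\begin{lemma}[{\cite[Theorems 4.4.5, 4.6.1, 5.1.4 and 5.2.2]{Vershynin}}]\label{le:gauss}
Let $\lambda>0$.
\begin{itemize}
\item[(i)] A $q\times n$ matrix with independent standard complex Gaussian entries has norm at most $C(\sqrt q+\sqrt n+\lambda)$ with probability at least $1-Ce^{-\lambda^2}$. If $m\ge n$, then $\norm{\hS-I}\le C\sqrt{n/m}$ with probability at least $1-Ce^{-n}$.
\item[(ii)] If $\va$ is standard complex Gaussian and $g$ is real valued and $1$-Lipschitz, then $\PP(|g(\va)-\E g(\va)|>\lambda)\le2e^{-c\lambda^2}$.
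\item[(iii)] If $\vv$ is uniform on the unit sphere of $\R^p$ and $g$ is real valued and $1$-Lipschitz, then $\PP(|g(\vv)-\E g(\vv)|>\lambda)\le2e^{-cp\lambda^2}$.
\end{itemize}
\end{lemma}

The complex statements follow from the real ones by separating real and imaginary parts.

\begin{lemma}[Sudakov-Fernique inequality {\cite[Theorem 7.2.11]{Vershynin}}]\label{le:SF}
Let $(X_\theta)$ and $(Y_\theta)$ be centered real Gaussian processes, continuous on a compact index set. If $\E(X_\theta-X_{\theta'})^2\le\E(Y_\theta-Y_{\theta'})^2$ for all $\theta,\theta'$, then $\E\sup_\theta X_\theta\le\E\sup_\theta Y_\theta$.
\end{lemma}

\end{document}
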